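# On the Growth of the Sequential Fat-Shattering Dimension of Semialgebraic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Kim and Tewari proved that a regression class is privately learnable if its sequential Pollard pseudo-dimension is finite, that is, if its sequential fat-shattering dimension $\mathrm{fat}_\gamma$ stays bounded as $\gamma\to0$. We ask how badly an online learnable class can violate this condition when it is semialgebraic, as ReLU networks of a fixed architecture are. We prove a trichotomy: $\mathrm{fat}_\gamma$ is bounded, or is $\Theta(\log(1/\gamma))$, or is infinite at some scale. The functions may be discontinuous, and their parameters and inputs may be unbounded. Consequently, the minimax regret of a nontrivial semialgebraic class is $\Theta(\sqrt T)$ or $\Theta(T)$. In the first case the class is privately learnable from $\tilde O(1/\alpha^2+1/(\alpha\epsilon))$ examples. The trichotomy fails once the exponential function is allowed.

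## 1 Introduction

A class $\mathcal F$ of bounded real functions is *online learnable* exactly when its sequential fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal F)$ is finite at every scale $\gamma>0$ [18]. In their study of *differentially private* (DP) regression, Jung, Kim and Tewari [13] considered the *sequential Pollard pseudo-dimension*, which equals $\sup_\gamma\mathrm{fat}_\gamma(\mathcal F)$. They showed that an online learnable class is privately learnable if this number is finite, or if the class has finite sup-norm covers.

Simple online learnable classes meet neither condition. Two examples are the bumps $x\mapsto1/(1+\|x-\theta\|^2)$ on $\mathbb R^p$, and the functions on the plane that equal a constant $a\in[0,1]$ on a line and vanish elsewhere. Both classes are *semialgebraic*: they are described by finitely many polynomial equations and inequalities.

In batch learning, such a description guarantees the parametric rate [8]. Online it does not even guarantee learnability, since thresholds are semialgebraic. This suggests a question: *if a semialgebraic class is online learnable at all, how fast can $\mathrm{fat}_\gamma$ grow?* We show that the growth is at most logarithmic.

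### 1.1 Related works

A logarithmic bound is classical when the class is a Lipschitz image of a bounded parameter set, because a grid of parameters gives a sup-norm cover. That argument does not apply to the examples above. Bounds for general semialgebraic and o-minimal classes [8, 14] concern the batch dimensions. We know of no earlier bound on the growth of the sequential dimension in this generality.

Golowich [9] weakened the pseudo-dimension condition of [13] to $\liminf_{\gamma\to0}\gamma\,\mathrm{fat}_\gamma=0$. His private learner has excess error $O(\gamma\,\mathrm{fat}_\gamma)$ and uses $2^{\tilde O(\mathrm{fat}_\gamma)}/(\epsilon\gamma^4)$ examples. Moran, Shlimovich and Yan [16] separated online from private learnability for partial classes and for infinite label sets.

The extraction of thresholds from mistake trees is due to Shelah and Hodges [12]. A real-valued version was proposed in [13] and repaired by Daskalakis and Golowich [5] and by Conant and Terry [4]. We use the thresholds with varying witnesses from [4]. Our use of separated bases comes from the model theory of valued fields [11]. Bukh and Matoušek [3] earlier used rapidly growing sequences as normal forms for semialgebraic predicates on the line.

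### 1.2 Main results and techniques

- Section 3 introduces *lacunary thresholds*, whose cross ratios are all very small, very large, or very close to one. Any fixed number of them can be extracted from a tree of depth $O(\log(1/\gamma))$ (Theorem 4).

- Section 4 shows that an online learnable semialgebraic class has only boundedly many lacunary thresholds at small scales (Theorem 5). The proof separates orders of magnitude from leading coefficients in a valued field. It gives our main result, the trichotomy (Theorem 7).

- Section 5 deduces that no regret rate lies strictly between $\sqrt T$ and $T$ (Corollary 8). It also gives a private learner whose dependence on $\alpha$ and $\epsilon$ is optimal up to logarithmic factors (Theorem 9).

## 2 Preliminaries

Throughout, $\mathcal F\subset[-1,1]^{\mathcal X}$ is nonempty, labels lie in $[-1,1]$, and the loss is the absolute loss.

### 2.1 Private PAC learning

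Write $\mathrm{loss}_{\mathcal D}(g)=\mathbb E_{(x,y)\sim\mathcal D}|g(x)-y|$, and let $\mathrm{loss}_S(g)$ be the corresponding average over a sample $S$. We work in the agnostic setting. A learner is *$(\alpha,\beta)$-accurate* if, for every $\mathcal D$, its output has loss at most $\inf_{f\in\mathcal F}\mathrm{loss}_{\mathcal D}(f)+\alpha$ with probability at least $1-\beta$.

An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if $\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all events $E$ and all samples $S,S'$ that differ in one example.

### 2.2 Online learning

A *mistake tree* is a complete binary tree whose internal nodes carry pairs $z=(x,s)$ of a point and a witness. It is *$\gamma$-shattered* by $\mathcal F$ if each root-to-leaf path is realized by some $f\in\mathcal F$. This means that $f(x)\ge s+\gamma/2$ at the right turns of the path and $f(x)\le s-\gamma/2$ at its left turns. The supremum of the depths of such trees is $\mathrm{fat}_\gamma(\mathcal F)$. The empty class has dimension $-1$.

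Put $\mathrm{Pdim}(\mathcal F)=\sup_\gamma\mathrm{fat}_\gamma(\mathcal F)$. This agrees with the definition in [13], because a finite tree that is shattered without a margin acquires one when its witnesses are moved slightly.

Let $\mathrm{Reg}_T(\mathcal F)$ be the minimax expected regret over $T$ rounds.

### 2.3 Semialgebraic classes

A class $\mathcal F=\{f(\theta,\cdot):\theta\in\Theta\}$ is *semialgebraic* if $\Theta$ and $\mathcal X$ are subsets of Euclidean spaces and the graph of $f$ is a Boolean combination of finitely many polynomial inequalities. Its *format* consists of the ambient dimensions and the number and degrees of these polynomials. We write $w$ for the vector of their coefficients. Clipped ReLU networks of a fixed architecture, with any polynomial constraints on weights and inputs, are examples.

We use the following standard facts [6].

- First-order formulas over real closed fields can be made quantifier-free (Tarski–Seidenberg). In particular, a real system of polynomial sign conditions that is solvable in a real closed extension of $\mathbb R$ is solvable in $\mathbb R$.
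- The finite members of a semialgebraic family of sets have bounded size, and its members of a given dimension form a semialgebraic family.
- Semialgebraic equivalence relations have semialgebraic sets of representatives, uniformly in parameters.
- Dimension satisfies the fiber dimension formula.

## 3 A link between mistake trees and lacunary thresholds

**Definition 1 (Thresholds).** A sequence $(\theta_i,z_i)_{1:n}$ with $z_i=(x_i,s_i)$ forms *$n$ thresholds at scale $\gamma$* if, for some $\xi\in\{\pm1\}$,
$$\xi\,(f(\theta_i,x_j)-s_j)\ \begin{cases}\ge\gamma/2&\text{if }i>j,\\ \le0&\text{if }i<j.\end{cases}$$

Given $2^{h+1}$ thresholds at scale $\gamma$, we have $\mathrm{fat}_{\gamma/2}(\mathcal F)\ge h$. To see this, do a binary search among the $\theta_i$ with odd $i$, using the nodes $(x_j,s_j+\xi\gamma/4)$ with even $j$.

Counting thresholds cannot by itself give a logarithmic bound. Even the constant functions have $\Omega(1/\gamma)$ of them, so we need a more restrictive notion.

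Fix a format and put $u=(w,\gamma)$. By Tarski–Seidenberg there is a finite nonempty set $\mathcal P\subset\mathbb Z[u,\theta,z]$, depending only on the format, with the following property. For each class of this format, the *pattern* $(\operatorname{sign}P(u,\theta,z))_{P\in\mathcal P}$ determines whether $(\theta,x)\in\Theta\times\mathcal X$. If so, it also determines the signs of $f(\theta,x)-s$ and $f(\theta,x)-s\pm\gamma/2$.

Given a sequence $(\theta_i,z_i)$, write $P_{ij}=P(u,\theta_i,z_j)$. The *cross ratios* of the sequence are the numbers
$$\chi=\left|\frac{P_{ij}\,P_{i'j'}}{P_{ij'}\,P_{i'j}}\right|,\qquad P\in\mathcal P,\quad j<j'<i<i',$$
for which all four entries are nonzero. Only entries below the diagonal occur here.

**Definition 2 (Lacunary thresholds).** A sequence of $n$ thresholds at scale $\gamma$ is *lacunary* if each of its cross ratios satisfies
$$\chi\le\gamma^n\quad\text{or}\quad|\chi-1|\le\gamma^n\quad\text{or}\quad\chi\ge\gamma^{-n}.$$

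We extract such sequences by coloring both nodes and hypotheses. For $V\subset\Theta$ and a set $Y$ of nodes, let $\dim(V,Y)$ be the largest depth of a tree with nodes in $Y$ that is $\gamma$-shattered by $V$. The next lemma is proved in Appendix A.

**Lemma 3.** Suppose $\dim(V,Y)=D<\infty$.

1. If $Y=Y_1\cup Y_2$, then $\dim(V,Y_l)\ge D/2$ for some $l$.
2. If $V=V_1\cup\dots\cup V_K$ and $D>8\ln K$, then $\dim(V_l,Y)\ge D/4$ for some $l$.

The second part is the source of the logarithm. It allows $\mathrm{poly}(1/\gamma)$ colors on the hypotheses once the depth is of order $\log(1/\gamma)$.

**Theorem 4 (Existence of lacunary thresholds).** Let $\gamma\le1/3$ and $A_n=48n^2\,16^{2n}|\mathcal P|$. If $\mathrm{fat}_\gamma(\mathcal F)\ge A_n\ln(1/\gamma)$, then $\mathcal F$ has $n$ lacunary thresholds at scale $\gamma$.

*Proof.* Put $\kappa=\gamma^n$ and $J=\lceil(2/\kappa)\ln(1/\kappa)\rceil+1$. Start from finite sets $V,Y$ with $\dim(V,Y)\ge A_n\ln(1/\gamma)$. For $i=1,\dots,2n$, perform the following steps. The first two are the usual ones [4, 12, 13].

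1. Pick any $\theta_i\in V$. For a sign $\xi_i$ provided by Lemma 3(1), keep in $Y$ only the nodes with $\xi_i(f(\theta_i,x)-s)\le0$.
2. Let $z_i=(x_i,s_i)$ be the root of a deepest remaining tree. Keep in $V$ only the $\theta$ with $\xi_i(f(\theta,x_i)-s_i)\ge\gamma/2$.
3. For each $j<i$ and $P\in\mathcal P$, let $h(\theta)=\ln|P(u,\theta,z_j)/P(u,\theta,z_i)|$. Color $\theta$ by $\lfloor2h(\theta)/\kappa\rfloor\bmod J$, using one extra color where $h$ is undefined. Keep the class of the joint coloring provided by Lemma 3(2).

Each function $h$ uses $J+1\le\kappa^{-3}$ colors. The number $K$ of joint colors therefore satisfies $8\ln K\le48n^2|\mathcal P|\ln(1/\gamma)$. A round that starts with dimension $D\ge4$ reaches step 3 with dimension at least $D/2-1\ge D/4$. If $D/4>8\ln K$, it ends with dimension at least $D/16$. By the choice of $A_n$, all $2n$ rounds can be completed.

Some $n$ rounds have the same sign $\xi_i$, and steps 1 and 2 show that they form thresholds.

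Let $j<j'<i<i'$. Then $\ln\chi=h(\theta_i)-h(\theta_{i'})$ for a function $h$ from round $j'$, and $\theta_i,\theta_{i'}$ have the same color. Hence $|\ln\chi|\le\kappa/2$ or $|\ln\chi|\ge(J-1)\kappa/2\ge\ln(1/\kappa)$. This gives lacunarity. ∎

## 4 Online learnability implies logarithmic dimension

**Theorem 5 (Lacunary thresholds obstruct learning).** For each format there is an integer $N$ with the following property. If a class of this format has $N$ lacunary thresholds at arbitrarily small scales, then it is not online learnable.

*Proof sketch.* If no $N$ works, an ultraproduct contains infinitely many lacunary thresholds at an infinitesimal scale $\gamma$. We measure orders of magnitude modulo powers of $\gamma$. After a linear change of coordinates, the sign of $P_{ij}$ is the sign of a bilinear form in the leading coefficients attached to $\theta_i$ and $z_j$. The orders of magnitude select one form for $i>j$ and another for $i<j$.

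Lacunarity forces the first form to have rank one, so its sign does not depend on the order of $i$ and $j$. We can therefore freeze the leading coefficients at their values for one pair $i<j$ without changing any pattern. Only finitely many conditions on leading coefficients remain, and they can be met at a positive real scale. This yields arbitrarily many thresholds at one fixed scale. Appendix B has the complete proof. ∎

The gap below the logarithm comes from a separate argument, also given in Appendix B. Write $\mathcal F(x)=\{f(\theta,x):\theta\in\Theta\}$.

**Proposition 6.** If $\mathcal F$ is semialgebraic and online learnable, and every $\mathcal F(x)$ is finite, then $\mathrm{Pdim}(\mathcal F)<\infty$.

Together these statements give the main result.

**Theorem 7 (Trichotomy).** Every semialgebraic class $\mathcal F$ satisfies exactly one of the following.

1. $\mathrm{fat}_\gamma(\mathcal F)$ is bounded.
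2. $\mathrm{fat}_\gamma(\mathcal F)=\Theta(\log(1/\gamma))$ as $\gamma\to0$.
3. $\mathrm{fat}_\gamma(\mathcal F)=\infty$ for some $\gamma>0$.

An online learnable class is in case 1 exactly when every $\mathcal F(x)$ is finite. In case 2, $\limsup_{\gamma\to0}\mathrm{fat}_\gamma(\mathcal F)/\ln(1/\gamma)$ is bounded in terms of the format alone.

*Proof.* Suppose that case 3 fails. By Theorem 5, $\mathcal F$ does not have $N$ lacunary thresholds at any sufficiently small scale. At those scales, Theorem 4 gives $\mathrm{fat}_\gamma(\mathcal F)<A_N\ln(1/\gamma)$.

If every $\mathcal F(x)$ is finite, Proposition 6 gives case 1. Otherwise some $\mathcal F(x)$ contains an interval of length $\ell>0$. Binary search at the single point $x$ then gives $\mathrm{fat}_\gamma(\mathcal F)\ge\lfloor\log_2(\ell/\gamma)\rfloor$. ∎

Theorems 4 and 5 also show that online learnability is equivalent to the absence of $N$ lacunary thresholds at all small scales. This is a first-order condition. So in any semialgebraic family of classes, the parameters of the online learnable members form a semialgebraic set.

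A two-parameter example shows the limits of the theorem. For a nonincreasing function $W:(0,1]\to[1,\infty)$, let
$$f_{a,b}(x)=a\cdot\min\{1,\max\{0,W(a)(x-b)\}\},\qquad a\in(0,1],\quad b,x\in[0,1].\tag{1}$$
The members with $a\le\gamma$ are within $\gamma$ of zero, and the others are $W(\gamma)$-Lipschitz. Hence the class has finite sup-norm covers and is online learnable. Taking $a=\gamma$ and restricting $b,x$ to multiples of $1/W(\gamma)$ gives $\mathrm{fat}_\gamma\ge\lfloor\log_2W(\gamma)\rfloor$.

The choice $W(a)=a^{-m}$ shows that the constant in Theorem 7 must depend on the degree. The choice $W(a)=\exp(a^{-m})$ gives $\mathrm{fat}_\gamma=\Omega(\gamma^{-m})$. Thus the theorem extends neither to all o-minimal classes nor to all classes of finite batch pseudo-dimension.

## 5 Logarithmic dimension implies parametric rates

In this section, implicit constants may depend on $\mathcal F$.

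### 5.1 Online learning

**Corollary 8.** A semialgebraic class with at least two members has $\mathrm{Reg}_T=\Theta(\sqrt T)$ or $\mathrm{Reg}_T=\Theta(T)$.

*Proof.* The regret bound of [18], combined with the chaining bound of Block, Dagan and Rakhlin [1], gives
$$\mathrm{Reg}_T=O\Big(\sqrt T\int_0^1\sqrt{(1+\mathrm{fat}_\gamma)\ln(2/\gamma)}\,d\gamma\Big).$$
The integral converges in cases 1 and 2 of Theorem 7. Random $\pm1$ labels at a point where two members differ force regret $\Omega(\sqrt T)$. In case 3, random $\pm1$ labels along a $\gamma$-shattered tree of depth $T$ force regret at least $\gamma T/2$. ∎

In contrast, the class (1) with $W(a)=\exp(a^{-m})$ has regret that is sublinear but $\Omega(T^{1-1/m})$.

### 5.2 Private learning

By Theorem 7, every online learnable semialgebraic class satisfies the growth condition of [9]. The learner of [9] then uses quasi-polynomially many examples in $1/\alpha$. Logarithmic growth allows a much smaller sample.

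**Theorem 9 (Private learning at the parametric rate).** Let $\mathcal F$ be semialgebraic and online learnable, and let $\alpha,\beta,\epsilon,\delta\in(0,1/2)$. There is an $(\epsilon,\delta)$-DP, $(\alpha,\beta)$-accurate learner for $\mathcal F$ with sample size
$$n=O\left(\frac{\log(1/\beta)}{\alpha^2}+\frac{\log^3(1/\alpha)+\log(1/\alpha)\log(1/\delta)}{\alpha\epsilon}\right).$$

Choosing between two functions already requires finding the direction of a coin's bias. For $\delta\le\epsilon$ and $\beta\le1/4$, this takes $\Omega(1/\alpha^2+1/(\alpha\epsilon))$ examples. The bound is therefore optimal up to logarithmic factors.

The learner fixes a hierarchy of nets before seeing the data. Whenever one net has many good hypotheses, the next net has one that is almost as good. A bonus for higher levels then ensures that every sample has few near-optimal candidates, and one of them can be selected privately. Details are in Appendix C.

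## 6 Discussion

For semialgebraic classes, finiteness of the sequential fat-shattering dimension already forces logarithmic growth, and with it the parametric rates for online and private learning.

Three questions remain. First, our $N$ comes from a compactness argument, and we have no explicit bound on it in terms of the format. Second, we use that a polynomial in $(\theta,z)$ is a finite sum of products. We do not know whether the trichotomy holds in every polynomially bounded o-minimal structure. Third, our learner is not efficient, and it is natural to ask when these rates can be attained in polynomial time.

## References

[1] A. Block, Y. Dagan, A. Rakhlin. Majorizing measures, sequential complexities, and online learning. COLT, 2021.

[2] M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC, 2018.

[3] B. Bukh, J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. Duke Math. J., 2014.

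[4] G. Conant, C. Terry. Encoding orders and trees in real-valued functions. arXiv:2607.21761, 2026.

[5] C. Daskalakis, N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. STOC, 2022.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] A. Engler, A. Prestel. *Valued Fields*. Springer, 2005.

[8] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

[9] N. Golowich. Differentially private nonparametric regression under a growth condition. COLT, 2021.

[10] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021.

[11] D. Haskell, E. Hrushovski, D. Macpherson. *Stable Domination and Independence in Algebraically Closed Valued Fields*. Cambridge University Press, 2008.

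[12] W. Hodges. Encoding orders and trees in binary relations. Mathematika, 1981.

[13] Y. H. Jung, B. Kim, A. Tewari. On the equivalence between online and private learnability beyond binary classification. NeurIPS, 2020.

[14] A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim, S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.

[15] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. Trans. AMS, 2014.

[16] S. Moran, A. Shlimovich, C. Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

[17] J. Pas. Uniform $p$-adic cell decomposition and local zeta functions. J. Reine Angew. Math., 1989.

[18] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.

## A Section 3 details

*Proof of Lemma 3.* A tree of depth $D$ with two-colored nodes has a monochromatic sub-tree of depth $\lceil D/2\rceil$ ([13, Lemma 16], [4, Lemma 2.6]). A sub-tree of a $\gamma$-shattered tree is $\gamma$-shattered. This proves part 1.

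For part 2, a set $V'$ with $\dim(V',Y)\le h$ realizes at most $\sum_{i\le h}\binom Di$ paths of a depth-$D$ tree with nodes in $Y$. This is the usual Sauer-type induction: the two restrictions of $V'$ at the root cannot both have dimension $h$. For $h\le D/4$, Hoeffding's inequality bounds the sum by $2^De^{-D/8}<2^D/K$. But some $V_l$ realizes at least $2^D/K$ paths of a tree shattered by $V$. ∎

## B Section 4 details

Fix a nonprincipal ultrafilter on $\mathbb N$. "For most $i$" means for all $i$ in some member of the ultrafilter. The order of such quantifiers matters. For instance, for most $j$, for most $i$, we have $i>j$.

### B.1 Valued fields

A *real closed valued field* is a real closed field $R$ with a proper convex subring. That subring is the ring of a henselian valuation $v:R\to\Gamma\cup\{\infty\}$. The group $\Gamma$ is divisible, and the residue field $k$ is real closed [7]. We need three facts.

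**(V1) Separated bases.** The field $R$ has a maximal immediate extension $M$, which is again a real closed valued field [7]. In any valued field extension of $M$, every finite-dimensional $M$-subspace has a basis $y_1,\dots,y_p$ such that
$$v\Big(\sum_lc_ly_l\Big)=\min_lv(c_ly_l)\qquad\text{for all }c_1,\dots,c_p\in M$$
[11, Proposition 12.1].

**(V2) Leading coefficients.** The positive elements of $M$ form a $\mathbb Q$-vector space under multiplication. So $v$ has a homomorphic section $r\mapsto t^r>0$. Let $\mathrm{ac}(y)\in k$ be the residue of $y/t^{v(y)}$, and let $\mathrm{ac}(0)=0$. This map is multiplicative and preserves signs.

In a finite sum of nonzero terms, add up $\mathrm{ac}$ over the terms of least valuation. The result is nonzero exactly when the sum has that least valuation, and it then equals $\mathrm{ac}$ of the sum.

**(V3) Pas's theorem [17].** Consider a first-order formula about $(M,k,\Gamma,v,\mathrm{ac})$, with tuples of free variables $c$ in $M$, $a$ in $k$ and $r$ in $\Gamma\cup\{\infty\}$. It is equivalent to a finite disjunction of formulas
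$$\rho\big(\mathrm{ac}\,q(c),a\big)\ \wedge\ \psi\big(v\,q(c),r\big).$$
Here $q$ is a tuple of integer polynomials, $\rho$ is a formula about the field $k$, and $\psi$ is a formula about the ordered group $\Gamma$ with $\infty$. The maps $v$ and $\mathrm{ac}$ act coordinatewise. The order of $k$ may be used in formulas, since it is definable.

### B.2 Freezing the leading coefficients

**Lemma 10.** Let $R\supset\mathbb R$ be a real closed valued field, and let $u$ be a tuple in $R$ such that $v$ is trivial on $\mathbb Q(u)$. Let $(\theta_i,z_i)_{i\in\mathbb N}$ be a sequence in $R$ whose cross ratios of valuation zero all have residue one.

Then there are a pattern $\pi^>$ attained at some pair $i>j$, a pattern $\pi^<$ attained at some pair $i<j$, and a finite set $\mathcal Q$ of integer polynomials with the following property. Suppose a real tuple $\tilde u$ gives the members of $\mathcal Q$ the same signs as $u$. Then there are arbitrarily long real sequences $(\tilde\theta_i,\tilde z_i)$ such that $(\tilde u,\tilde\theta_i,\tilde z_j)$ has pattern $\pi^>$ for all $i>j$ and pattern $\pi^<$ for all $i<j$.

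*Proof.* We work in the field $M$ from (V1).

*Step 1: coordinates.* Choose vectors of monomials $m(\theta)$ and $m'(z)$, both containing $1$, such that each $P\in\mathcal P$ can be written as $P=m(\theta)^\top C_P(u)\,m'(z)$.

The sequence $(\theta_i)$ defines a tuple $\theta^*$ in the ultrapower of $M$. By (V1), the $M$-span of the entries of $m(\theta^*)$ has a separated basis $y^*$. Write $m(\theta^*)=Ey^*$ with $E$ a matrix over $M$, and represent $y^*$ by vectors $y_i$ over $M$. For most $i$, we have $m(\theta_i)=Ey_i$ and no entry of $y_i$ is zero. Moreover, for each fixed vector $c$ over $M$,
$$v\Big(\sum_lc_ly_{i,l}\Big)=\min_lv(c_ly_{i,l})\qquad\text{for most }i.\tag{2}$$
In the same way, $m'(z_j)=E'y'_j$ for most $j$, and the $y'_j$ satisfy the analogue of (2). Discard the indices at which one of these identities fails or a zero entry occurs. Then
$$P_{ij}=y_i^\top B_P\,y'_j,\qquad B_P=E^\top C_P(u)E'=(b^P_{ll'}).$$
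Put $r_i=v(y_i)$, $a_i=\mathrm{ac}(y_i)$, $r'_j=v(y'_j)$ and $a'_j=\mathrm{ac}(y'_j)$.

*Step 2: there is no cancellation.* Suppose $B_P\ne0$. Apply the analogue of (2) to each row of $B_P$, and then apply (2) to $c=B_Py'_j$. This shows that for most $j$, for most $i$,
$$v(P_{ij})=\min_{l,l'}\big(v(b^P_{ll'})+r_{i,l}+r'_{j,l'}\big)<\infty.\tag{3}$$
The set of minimizing pairs $(l,l')$ has finitely many possible values, and so does the pattern. Hence for most $j$, for most $i$, they equal a fixed set $I_P^>$ and a fixed pattern $\pi^>$. Call $(i,j)$ a *lower pair* if $i>j$ and all of this holds for every $P$. By (V2), every lower pair satisfies
$$\mathrm{ac}(P_{ij})=L_P^>(a_i,a'_j),\qquad\text{where}\quad L_P^>(a,a')=\sum_{(l,l')\in I_P^>}\mathrm{ac}(b^P_{ll'})\,a_l\,a'_{l'}.$$

Exchanging the two quantifiers defines $I_P^<$, $\pi^<$, $L_P^<$ and the *upper pairs* $i<j$. Thus for most $i$, for most $j$, the pair $(i,j)$ is an upper pair. If $B_P=0$, let both index sets be empty, so that both forms are zero.

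*Step 3: the lower forms have rank one.* Fix $P$ with $B_P\ne0$ and write $L=L_P^>$. For most $j$, most $j'$, most $i$ and most $i'$, in that order, we have $j<j'<i<i'$, and the four pairs in the cross ratio are lower pairs.

Computing (3) with one fixed $(l,l')\in I_P^>$ shows that the cross ratio has valuation zero. By hypothesis, its residue is one. Its four entries have the same sign, so
$$L(a_i,a'_j)\,L(a_{i'},a'_{j'})-L(a_i,a'_{j'})\,L(a_{i'},a'_j)=0.\tag{4}$$

Let $U$ be the smallest $k$-subspace that contains most $a_i$, and let $U'$ be the smallest that contains most $a'_j$. The left side of (4) is linear in each of its four vectors. Removing the quantifiers one at a time, starting from the innermost, shows that it vanishes whenever the two unprimed vectors lie in $U$ and the two primed vectors lie in $U'$. Therefore $L(a,a')=\lambda(a)\lambda'(a')$ on $U\times U'$, for some linear forms $\lambda,\lambda'$.

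The signs of $\lambda(a_i)$ and $\lambda'(a'_i)$ are constant for most $i$. So $L(a_i,a'_j)$ has a single sign for all $i,j$ in some member of the ultrafilter, *in either order*. The lower pairs show that this sign is $\pi_P^>$.

Intersect these members of the ultrafilter over all $P$. Every upper pair $(i,j)$ with both indices in the intersection gives vectors $(a,a')=(a_i,a'_j)$ satisfying
$$\operatorname{sign}L_P^>(a,a')=\pi_P^>\quad\text{and}\quad\operatorname{sign}L_P^<(a,a')=\pi_P^<\qquad\text{for all }P\in\mathcal P.\tag{5}$$

*Step 4: a single formula.* Now let $c=(u,E,E')$, and consider the formula
$$\phi(c,a,r):\qquad\exists\theta\,\exists y\ \big[m(\theta)=Ey\ \wedge\ \mathrm{ac}(y)=a\ \wedge\ v(y)=r\big].$$
It holds at $(c,a_i,r_i)$. By (V3), one of its disjuncts, say $\rho(\mathrm{ac}\,q(c),a)\wedge\psi(v\,q(c),r)$, holds there for most $i$. The analogous formula $\phi'$ for $z$ has a disjunct $\rho'\wedge\psi'$ that holds at $(c,a'_j,r'_j)$ for most $j$. Discard the other indices.

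We may use the same tuple $q$ in both disjuncts, and we may assume that it includes the entries of every $B_P$. The coefficients of the forms in (5) are then entries of $\mathrm{ac}\,q(c)$. Put $\eta=v\,q(c)$.

Let $\Phi(\tilde u,\eta)$ be the statement that there exist $\tilde E,\tilde E',a,a'$ for which $\tilde c=(\tilde u,\tilde E,\tilde E')$ satisfies:

- $v\,q(\tilde c)=\eta$;
- $\rho(\mathrm{ac}\,q(\tilde c),a)$ and $\rho'(\mathrm{ac}\,q(\tilde c),a')$;
- condition (5), with the same index sets and with coefficients taken from $\mathrm{ac}\,q(\tilde c)$.

This is a first-order formula, and Step 3 shows that $\Phi(u,\eta)$ holds.

Apply (V3) to $\Phi$, and make the resulting formulas about $k$ quantifier-free by Tarski–Seidenberg. Suppose that $v$ is trivial on $\mathbb Q(\tilde u)$. Then an integer polynomial in $\tilde u$ has valuation $\infty$ if it vanishes and valuation $0$ otherwise. Also, $\mathrm{ac}$ restricts to an embedding of the ordered field $\mathbb Q(\tilde u)$ into $k$. So for such $\tilde u$ and our fixed $\eta$, the truth of $\Phi(\tilde u,\eta)$ depends only on the signs at $\tilde u$ of a finite set $\mathcal Q$ of integer polynomials.

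A convex valuation is trivial on $\mathbb R$. Hence $\Phi(\tilde u,\eta)$ holds for every real $\tilde u$ that has the same signs on $\mathcal Q$ as $u$.

*Step 5: the new sequence.* Fix such a real $\tilde u$, with witnesses $\tilde E,\tilde E',a,a'$. For each remaining index $i$, both $\rho(\mathrm{ac}\,q(\tilde c),a)$ and $\psi(\eta,r_i)$ hold. Therefore $\phi(\tilde c,a,r_i)$ holds, and there are $\tilde\theta_i,\tilde y_i$ with
$$m(\tilde\theta_i)=\tilde E\tilde y_i,\qquad\mathrm{ac}(\tilde y_i)=a,\qquad v(\tilde y_i)=r_i.$$
Similarly we obtain $\tilde z_j$ and $\tilde y'_j$, with leading coefficients $a'$ and valuations $r'_j$.

Write $\tilde B_P=\tilde E^\top C_P(\tilde u)\tilde E'$. Each term of $P(\tilde u,\tilde\theta_i,\tilde z_j)=\tilde y_i^\top\tilde B_P\tilde y'_j$ has the same valuation as the corresponding term of $P_{ij}$. In particular, $\tilde B_P=0$ if $B_P=0$. By (V2) and (5), the new pattern is $\pi^>$ at every lower pair and $\pi^<$ at every upper pair.

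For most $i$, most $i'$ make $(i',i)$ a lower pair and $(i,i')$ an upper pair. We can thus choose $i_1<i_2<\cdots$ inductively so that this holds for any two of the chosen indices. Each finite initial segment solves in $M$ a system of polynomial sign conditions with real coefficients. That system also has a real solution. ∎

### B.3 Proof of Theorem 5

Suppose that no $N$ works. Then for every $n$ there is an online learnable class $\mathcal F_n$ of the given format, with coefficient vector $w_n$, that has $n$ lacunary thresholds at arbitrarily small scales.

Enumerate $\mathbb Z[w,\gamma]$ as $q_1,q_2,\dots$. Among those scales, choose $\gamma_n\le1/3$ so small that for each $l\le n$,
$$q_l(w_n,\gamma_n)=0\qquad\text{or}\qquad\gamma_n^{1+\deg q_l}\le|q_l(w_n,\gamma_n)|\le\gamma_n^{-1}.\tag{6}$$
This is possible because $q_l(w_n,\cdot)$ is a univariate polynomial. Fix $n$ lacunary thresholds for $\mathcal F_n$ at scale $\gamma_n$, and put $u_n=(w_n,\gamma_n)$.

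In the ultrapower $R$ of $\mathbb R$, these data define a tuple $u=(w,\gamma)$ and an infinite sequence $(\theta_i,z_i)_{i\in\mathbb N}$. Equip $R$ with the convex subring
$$O=\{y\in R:\ |y|\le\gamma^{-C}\text{ for some }C\in\mathbb N\}.$$
The element represented by $(\gamma_n^n)_n$ is nonzero and lies in the maximal ideal, so $O\ne R$. For the same reason, lacunarity implies that every cross ratio of valuation zero has residue one. By (6), the valuation is trivial on $\mathbb Q(u)$. Hence Lemma 10 applies.

For most $n$, the tuple $u_n$ has the same signs on $\mathcal Q$ as $u$. Also, for most $n$, the thresholds of $\mathcal F_n$ attain $\pi^>$ at some pair $i>j$ and attain $\pi^<$ at some pair $i<j$. Fix such an $n$.

Patterns determine the inequalities in Definition 1. So the real sequences given by Lemma 10 for $\tilde u=u_n$ are thresholds for $\mathcal F_n$ at scale $\gamma_n$. They are arbitrarily long, which gives $\mathrm{fat}_{\gamma_n/2}(\mathcal F_n)=\infty$. This contradicts the online learnability of $\mathcal F_n$. ∎

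### B.4 Proof of Proposition 6

The sets $\mathcal F(x)$ have size at most some $K$. Let $h_\theta(x)\in\{1,\dots,K\}$ be the position of $f(\theta,x)$ in the increasing enumeration of $\mathcal F(x)$. This function is semialgebraic.

We prove by induction on $e$ that $\mathrm{Pdim}$ is bounded on every semialgebraic family of subsets $U\subset\Theta$ of dimension at most $e$. The case $e=-1$ of empty sets is trivial. For $e\ge0$, call $x$ and $x'$ *equivalent over $U$* if the set $\{\theta\in U:h_\theta(x)\ne h_\theta(x')\}$ has dimension less than $e$.

*There are finitely many equivalence classes.* Otherwise there is a semialgebraic curve $x(\lambda)$, defined on an open interval, whose points are pairwise inequivalent. For $\theta\in U$, the map $\lambda\mapsto h_\theta(x(\lambda))$ is a step function. Let $J$ be the semialgebraic set of $\lambda$ at which one of these functions has different left and right limits.

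Suppose that $J$ is finite, and shrink the interval to avoid it. Each step function is then constant apart from finitely many exceptional points. The set of exceptional pairs $(\theta,\lambda)$ has dimension at most $e$. So its fiber over $\lambda$ has dimension less than $e$ for all but finitely many $\lambda$. Two such values of $\lambda$ give equivalent points, which is impossible.

Thus $J$ is uncountable. For each $\lambda\in J$, choose $\theta_\lambda$ whose step function jumps at $\lambda$. By uncountability, there are labels $b\ne b'$, a number $\eta>0$ and an infinite set $\Lambda\subset J$ of diameter less than $\eta$ such that, for all $\lambda\in\Lambda$:

- the step function of $\theta_\lambda$ equals $b$ on $(\lambda-\eta,\lambda)$ and $b'$ on $(\lambda,\lambda+\eta)$;
- distinct elements of $\mathcal F(x(\lambda))$ differ by at least $\eta$.

For $\lambda_1<\dots<\lambda_n$ in $\Lambda$, the label $h_{\theta_{\lambda_i}}(x(\lambda_j))$ is $b$ when $i>j$ and $b'$ when $i<j$. This gives arbitrarily many thresholds at scale $\eta$, contradicting online learnability.

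*The inductive step.* The number of classes is finite for each $U$, so it is at most some $C$ throughout the family. Split $U$ into at most $K^C$ pieces according to the labels at representatives of the classes.

For each piece $U'$ and each $x$, there is a label $b$ such that $U'_x=\{\theta\in U':h_\theta(x)\ne b\}$ has dimension less than $e$. All these sets belong to one semialgebraic family of sets of dimension less than $e$. By induction, $\mathrm{Pdim}(U'_x)\le D$ for a constant $D$.

If $U'$ shatters a tree with root $(x,s)$, then $U'_x$ shatters one of the two subtrees below the root. Hence $\mathrm{Pdim}(U')\le D+1$. Lemma 3(2) now gives $\mathrm{Pdim}(U)\le\max\{8C\ln K,\,4(D+1)\}$. ∎

## C Section 5 details

We prove Theorem 9. Data-independent nets at successive ranks were used by Golowich [9], building on [10]. Our concentrated sets are a real-valued form of the good sets of Malliaris and Shelah [15]. Private selection among few near-optimal candidates appears in [2].

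### C.1 A hierarchy of nets

For $\gamma\in(0,1/2)$, define
$$d=1+\mathrm{fat}_\gamma(\mathcal F),\qquad\sigma_t=3^{t-d}\gamma,\qquad\tau_t=\frac{\sigma_t-\sigma_0}2,$$
$$D=1+\mathrm{fat}_{\sigma_0}(\mathcal F),\qquad\kappa=\frac{\gamma}{4D^2},\qquad Q=(2/\kappa)^D.$$
Then $d\le D$ and $\tau_{t+1}=\tau_t+\sigma_t$, and $\tau_t\le\gamma/2$ for $t\le d$.

Theorem 7 gives $d=O(\log(1/\gamma))$, so $\sigma_0\ge\gamma^{O(1)}$. A second application gives $D=O(\log(1/\gamma))$, and hence $\ln Q=O(\log^2(1/\gamma))$.

A *net* of a set of functions is a maximal subset whose members are more than $2\gamma$ apart in the sup-norm. Let $\mathcal N_0$ be a net of $\mathcal F$. For $t<d$, call a finite set $H\subset\mathcal N_t$ with $|H|\ge2$ *concentrated* if, at each $x$, all but a $\kappa$ fraction of $H$ lies within $\sigma_t$ of the lower median of $H$ at $x$. Let $\mathcal N_{t+1}$ be a net of the set of pointwise lower medians of concentrated subsets of $\mathcal N_t$.

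**Lemma 11.**

1. For each $g\in\mathcal N_t$ there is a finitely supported distribution $\nu_g$ on $\mathcal F$ with $\mathbb E_{f\sim\nu_g}|f(x)-g(x)|\le\gamma$ for every $x$.
2. $\mathcal N_d$ is empty.
3. For $t<d$, every subset of $\mathcal N_t$ with more than $Q$ members contains a concentrated set.

*Proof.* For part 1, let $\nu_g$ be the point mass at $g$ when $t=0$. When $g$ is the median of a concentrated set $H$, let $\nu_g$ be the average of $\nu_{g'}$ over $g'\in H$. By induction,
$$\nu_g\big(|f(x)-g(x)|>\tau_t\big)\le t\kappa\le\gamma/(4D)\qquad\text{for every }x.\tag{7}$$
This implies part 1.

For part 2, we show the following by induction on $t$. If $g\in\mathcal N_t$ and $Z\subset\mathcal X$ has at most $d-t$ points, then the members of $\mathcal F$ within $\tau_t$ of $g$ on $Z$ $\gamma$-shatter a tree of depth $t$.

The case $t=0$ is clear. Otherwise $g$ is the median of a concentrated set $H\subset\mathcal N_{t-1}$. Since $d\kappa<1/2$, two distinct members of $H$ lie within $\sigma_{t-1}$ of $g$ on $Z$. They differ by more than $2\gamma$ at some point $x$. Apply the inductive hypothesis to each of them with $Z\cup\{x\}$. Since $\tau_{t-1}\le\gamma/2$, the two trees can be joined under the root $x$, with the midpoint of the two values as witness. This completes the induction, and $\mathrm{fat}_\gamma(\mathcal F)<d$ gives part 2.

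For part 3, a union bound in (7) shows that on any $D$ points, each $g\in\mathcal N_t$ is within $\tau_t$ of some member of $\mathcal F$. As $\sigma_t-2\tau_t=\sigma_0$, it follows that $\mathrm{fat}_{\sigma_t}(\mathcal N_t)<D$.

Suppose a finite set $H\subset\mathcal N_t$ with $|H|\ge2$ is not concentrated. At some $x$, more than a $\kappa/2$ fraction of $H$ lies more than $\sigma_t$ to one side of the median. At least half of $H$ lies at the median or on its other side. One of these two subsets has smaller $\mathrm{fat}_{\sigma_t}$ than $H$, and we replace $H$ by it. This can happen at most $D-1$ times. Starting from more than $Q$ members, we therefore stop at a concentrated set. ∎

### C.2 Proof of Theorem 9

Choose $\gamma=\Theta(\alpha/\log(1/\alpha))$ such that $(4d+1)\gamma\le\alpha/2$. Given a sample $S$ of size $n$, the learner proceeds as follows.

1. Give each pair $(t,g)$ with $g\in\mathcal N_t$ the score $q_S(t,g)=\mathrm{loss}_S(g)-4\gamma t$. Let $q_S^*$ be the infimum of the scores.
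2. Draw a pair with probability proportional to
$$\omega_S(t,g)=\max\Big\{0,\ \exp\Big(\frac{\epsilon n}8\big(q_S^*+\gamma-q_S(t,g)\big)\Big)-1\Big\},$$
and output $g$.

*Few candidates.* At most $dQ$ pairs have positive weight. Otherwise some level $t<d$ has more than $Q$ members of score less than $q_S^*+\gamma$, and these contain a concentrated set $H$. The empirical loss of the median of $H$ exceeds the average over $H$ by at most $\sigma_t+2\kappa\le\gamma$. Some member of $\mathcal N_{t+1}$ is within $2\gamma$ of this median. Its score is less than $q_S^*+\gamma+\gamma+2\gamma-4\gamma=q_S^*$, which is impossible.

In particular, the infimum is attained, and the total weight $Z_S$ is at least $e^{\epsilon n\gamma/8}-1$.

*Privacy.* Replacing one example changes $q_S^*-q_S(t,g)$ by at most $4/n$. For neighboring samples $S,S'$, it follows that $1+\omega_S\le e^{\epsilon/2}(1+\omega_{S'})$. Sum this over the pairs in a set $E$ that have positive $\omega_S$. Since $e^{\epsilon/2}-1\le1$, we get
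$$\omega_S(E)\le e^{\epsilon/2}\omega_{S'}(E)+dQ.$$
If $n\ge\frac8{\epsilon\gamma}\ln(1+3dQ/\delta)$, then $dQ\le\delta Z_S/3$. The same inequality with $S$ and $S'$ exchanged gives $Z_{S'}\le(e^{\epsilon/2}+\delta/3)Z_S$. Hence
$$\frac{\omega_S(E)}{Z_S}\le e^{\epsilon/2}\Big(e^{\epsilon/2}+\frac\delta3\Big)\frac{\omega_{S'}(E)}{Z_{S'}}+\frac\delta3\le e^\epsilon\,\frac{\omega_{S'}(E)}{Z_{S'}}+\delta.$$

*Accuracy.* The loss class is semialgebraic, so its batch pseudo-dimension is finite [8]. By uniform convergence, $O(\log(1/\beta)/\alpha^2)$ examples ensure that
$$\sup_{f\in\mathcal F}|\mathrm{loss}_S(f)-\mathrm{loss}_{\mathcal D}(f)|\le\alpha/4$$
with probability at least $1-\beta$. We show that on this event *every* possible output $g$ is accurate.

Level zero gives $q_S^*\le\inf_{\mathcal F}\mathrm{loss}_S+2\gamma$. Therefore $\mathrm{loss}_S(g)\le\inf_{\mathcal F}\mathrm{loss}_S+(4d-1)\gamma$. By Lemma 11(1), the empirical and population losses of $g$ are each within $\gamma$ of the corresponding average over $\nu_g$. Thus
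$$\mathrm{loss}_{\mathcal D}(g)\le\mathrm{loss}_S(g)+2\gamma+\frac\alpha4\le\inf_{\mathcal F}\mathrm{loss}_{\mathcal D}+(4d+1)\gamma+\frac\alpha2\le\inf_{\mathcal F}\mathrm{loss}_{\mathcal D}+\alpha.$$

Adding the two requirements on $n$ and using $\ln Q=O(\log^2(1/\alpha))$ gives the stated sample size. ∎
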